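\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\bbbr}{{\mathbb R}}
\newcommand{\bbbk}{{\mathbb K}}
\newcommand{\Ord}{{\mathcal O}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\codim}{\operatorname{codim}}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{rema}[defi]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \emph{#1.} }{\hfill \ %
    \vrule width 0.5em height 0.5em depth 0em\par\medskip}
\title{An exact solver for planar systems using
  $\Ord(n\sqrt{\log n})$ operations per right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Nested dissection factors an $n\times n$ matrix with a planar graph in
$\Ord(n^{3/2})$ operations. The factors have $\Ord(n\log n)$ entries, and
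this is also the cost of each right-hand side. For the square grid, it has
been known since 1973 that no elimination order does better.

We show that the bound $n\log n$ can be beaten without approximation. For
every matrix with a planar graph, over any field, every consistent system can
be solved \emph{exactly} with $\Ord(n\sqrt{\log n})$ operations and stored
coefficients. Given a decomposition that depends only on the graph, the setup
still takes $\Ord(n^{3/2})$ operations. For ${\mathcal H}^2$-matrices of rank
$k$ with $\Ord(n/k)$ geometrically regular clusters on a fixed closed
polyhedral surface, we obtain $\Ord(nk\sqrt{\log n})$ operations per
right-hand side. The solver sweeps across the mesh and performs low-rank
updates, and we prove that in a suitable direction most of these updates are
short. All results refer to exact arithmetic.
\end{abstract}

\section{Introduction}

Discretizations of problems on two-dimensional domains and surfaces lead to
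matrices that are described by very few coefficients. Finite elements give
sparse matrices with $\Ord(n)$ entries. Boundary integral equations give dense
matrices that can be represented as ${\mathcal H}$-matrices \cite{HA99} or,
with only $\Ord(nk)$ coefficients for rank $k$, as ${\mathcal H}^2$-matrices
\cite{HAKHSA00,BO10}. One would like to apply the inverse of such a matrix as
cheaply as the matrix itself.

For the simplest ${\mathcal H}$-matrix structure, B\"orm and G\"ordes
\cite{BOGO14} achieve this without any truncation: they replace Schur
complements by low-rank updates with precomputed vectors, and the cost of a
right-hand side is proportional to the storage of the matrix. They leave open
whether this approach can be carried over to the structures needed for
integral equations in three-dimensional space.

The standard exact method for two-dimensional structures is nested dissection
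\cite{GE73}, which has been extended to planar graphs \cite{LIROTA79} and to
regular matrices over arbitrary fields \cite{ALYU13}. It needs
$\Ord(n^{3/2})$ operations for the factorization and $\Ord(n\log n)$ for each
right-hand side. Hoffman, Martin and Rose \cite{HOMARO73} have shown that
both bounds are optimal for symmetric Gaussian elimination on the square grid,
whatever the ordering. To our knowledge, no exact method that applies to all
planar matrices, or even to all matrices on a grid, has improved on the
second bound.

We present such a method. It has a setup phase, performed once for each
matrix, and a solution phase, performed for each right-hand side. For any
$n\times n$ matrix with a planar graph, the two phases require
\[
  \Ord(n^{3/2}) \qquad\text{and}\qquad \Ord(n\sqrt{\log n})
\]
operations, and the second bound also covers the coefficients that have to be
kept (Theorem~\ref{th:planar}). The matrix need not be symmetric, definite or
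generic. It may even be singular, provided the system is consistent. For
${\mathcal H}^2$-matrices with $\Ord(n/k)$ geometrically regular clusters on
a fixed closed polyhedral surface, the bounds are $\Ord((nk)^{3/2})$ and
$\Ord(nk\sqrt{\log n})$ (Theorem~\ref{th:h2}). We count exact field
operations and make no claim about rounding errors. The setup bounds do not
include the construction of a geometric decomposition that is independent of
the matrix entries.

The solver moves a straight front across a grid and corrects the values on the
front whenever it meets a new equation. A correction may involve the entire
front. Our main observation is that the number of long corrections in a thin
triangle is bounded by the slack in a triangle inequality between three ranks
(Lemma~\ref{le:triangle}). Averaged over positions and directions, these
slacks almost form a telescoping sum over the length scales. A second argument
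reduces any planar graph to a family of grids of total size $\Ord(n)$.

The closest relatives of our algorithm are the marching methods
\cite{BARO77,RO95}. They reach $\Ord(n)$ operations per right-hand side on a
grid, but only if each equation can be solved for the next unknown in the
marching direction. The two passes of our sweep are algebraic versions of the
Kalman filter and the Rauch-Tung-Striebel smoother \cite{KA60,RATUST65}. The
rank used in the analysis counts the full-length intervals of a zigzag
persistence module \cite{CASI10}, and summing triangle defects over scales is
an idea familiar from Jones' travelling salesman theorem \cite{JO90}.
If approximate solutions are sufficient, linear complexity is possible for
planar Laplacians \cite{KOMI07}, and many rank-structured factorizations are
efficient as long as the intermediate blocks remain compressible, see
\cite{BORE14,YEMA23} and the survey \cite{LILI26}.

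\section{Matrix structure and basic idea}

We fix a field $\bbbk$. A \emph{solver} for a matrix $A$ is a fixed sequence
of additions, subtractions and multiplications by stored coefficients that
computes, for every $z$ in the range of $A$, a vector $x$ with
\begin{equation}\label{problem}
  Ax=z.
\end{equation}
Its \emph{length} is the number of operations, which also bounds the number of
coefficients. \emph{Preparing} the solver means computing it from $A$. Here we
count arithmetic operations and zero tests in $\bbbk$.

It is convenient to attach equations to the vertices of a graph and unknowns
to its edges.

\begin{defi}[Network]
A \emph{network} consists of finitely many \emph{nodes} and \emph{wires}. Each
wire joins two different nodes and carries one unknown. Each node $v$ carries
equations $A_vx=z_v$ that involve only the wires at $v$, and it has no more
equations than wires. The matrix $A$ of the network consists of all rows of
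all $A_v$. The network is \emph{regular} if $A$ is invertible.

The \emph{graph} of the network joins two nodes if they share a wire. The
network has \emph{capacity} $c$ if no two nodes share more than $c$ wires. It
is a \emph{grid network of order} $m\geq2$ if its nodes are the points of
$\{1,\ldots,m\}^2$ and its wires are segments of length one.
\end{defi}

A network \emph{simulates} a linear system if it is obtained by introducing
auxiliary unknowns and homogeneous equations in such a way that its solutions
restrict to precisely the solutions of the system. Our auxiliary unknowns will
be copies and partial sums. A solver for the network is then a solver for the
system.

Let us consider a grid network of order $m$ and capacity $c$. We choose an
invertible submatrix of $A$ of maximal size, drop the other equations, and
remove the other wires, setting their unknowns to zero. If $z$ is in the range
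of $A$, the solution of the reduced system solves (\ref{problem}). We may
therefore assume that the network is regular.

We choose an irrational \emph{slope} $\alpha\in(-1/2,1/2)$ and define the
\emph{time} of a point $u\in\bbbr^2$ by
\[
  \tau(u):=u_1-\alpha u_2 .
\]
The nodes have distinct times, and we number them $v_1,\ldots,v_{m^2}$ by
increasing time. We write $A_i$ and $z_i$ for $A_{v_i}$ and $z_{v_i}$. The
\emph{front} $F_i$ is the set of wires with exactly one end in
$\{v_1,\ldots,v_i\}$. We also need
\begin{align*}
  \widehat F_i&:=F_{i-1}\cup F_i, &
  E_i&:=F_{i-1}\setminus F_i, &
  Z_i&:=\{x : A_jx=0 \text{ for all } j\leq i\}.
\end{align*}
Thus $E_i$ consists of the wires joining $v_i$ to earlier nodes.

Since $A$ is surjective, there is a matrix $G_i$ with the following property:
\begin{equation}\label{G_def}
  \text{for every $r$ there is $g\in Z_{i-1}$ with }
  A_ig=r \text{ and } g|_{\widehat F_i}=G_ir .
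\end{equation}
If $x\in Z_i$ vanishes on $F_i$, we can set it to zero on all wires that are
not attached to $v_1,\ldots,v_i$ and obtain a vector in the kernel of $A$.
This implies $x|_{E_i}=0$. Hence there is a matrix $H_i$ with
\begin{equation}\label{H_def}
  x|_{E_i}=H_i\,x|_{F_i} \qquad\text{for all } x\in Z_i .
\end{equation}

These matrices allow us to solve (\ref{problem}) in two passes. The forward
pass starts with $y^{(0)}=0$ and computes
\begin{align}\label{forward}
  r_i&:=z_i-A_iy^{(i-1)}, & y^{(i)}&:=y^{(i-1)}+G_ir_i,
\end{align}
where only entries in $\widehat F_i$ are changed. On $\widehat F_i$, the
vector $y^{(i)}$ agrees with a vector $x^{(i)}$ that satisfies the equations
of $v_1,\ldots,v_i$. To see this, start with $x^{(0)}=0$, set $x^{(i-1)}$ to
zero on $F_i\setminus F_{i-1}$, which affects no earlier equation, and add the
vector $g$ provided by (\ref{G_def}) for $r=r_i$.

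The backward pass computes the differences $d^{(i)}:=x-y^{(i)}$ on the fronts,
where $x$ is the true solution. It starts at $i=m^2$ with the empty front. If
$d^{(i)}$ is known on $F_i$, then $x-x^{(i)}\in Z_i$ yields
\begin{align}\label{backward}
  d^{(i)}|_{E_i}&=H_i\,d^{(i)}|_{F_i}, &
  d^{(i-1)}|_{\widehat F_i}&=d^{(i)}|_{\widehat F_i}+G_ir_i .
\end{align}
We obtain $x|_{E_i}=(y^{(i)}+d^{(i)})|_{E_i}$, and every wire belongs to
exactly one of the sets $E_i$.

A front has up to $\Ord(cm)$ wires, so dense matrices $G_i$ and $H_i$ would be
far too expensive. However, (\ref{G_def}) and (\ref{H_def}) leave a great deal
of freedom, and we can try to use only wires close to $v_i$.

\begin{defi}[Defect]
A wire is \emph{$R$-near} to $v_i$ if it meets the strip
$\{u : |u_2-(v_i)_2|\leq R\}$. Let ${\mathcal G}_i(R)$ be the space of all
vectors $A_ig$ such that $g\in Z_{i-1}$ vanishes on the wires of
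$\widehat F_i$ that are not $R$-near to $v_i$. Let ${\mathcal L}_i(R)$ be the
space of all linear forms in $x|_{E_i}$ that coincide on $Z_i$ with a linear
form in the $R$-near wires of $F_i$. The \emph{defect} of $v_i$ at distance
$R$ is
\[
  \delta_i(R):=\codim{\mathcal G}_i(R)+\codim{\mathcal L}_i(R),
\]
where the codimensions refer to the space of all right-hand sides at $v_i$
and to the space of all linear forms in $x|_{E_i}$.
\end{defi}

Both spaces grow with $R$, and (\ref{G_def}) and (\ref{H_def}) imply
$\delta_i(R)=0$ for $R\geq m$.

\section{Algorithm and complexity}

The entries of $y^{(i)}$ in $E_i$ are not changed after step $i$. We can
therefore carry out (\ref{forward}) and (\ref{backward}) in place, as shown in
Figure~\ref{fi:solve}.

\begin{figure}[ht]
\begin{tabbing}
{\bf procedure} sweep($z$, {\bf var} $x$);\\
{\bf begin}\\
\quad\= $y\gets0$;\quad $d\gets0$\\
\> {\bf for} $i=1$ {\bf to} $m^2$ {\bf do begin}\\
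\> \quad\= $r_i\gets z_i-A_iy$;\quad
   $y|_{\widehat F_i}\gets y|_{\widehat F_i}+G_ir_i$\\
\> {\bf end}\\
\> {\bf for} $i=m^2$ {\bf downto} $1$ {\bf do begin}\\
\> \> $d|_{E_i}\gets H_i\,d|_{F_i}$;\quad
   $x|_{E_i}\gets y|_{E_i}+d|_{E_i}$\\
\> \> $d|_{\widehat F_i}\gets d|_{\widehat F_i}+G_ir_i$\\
\> {\bf end}\\
{\bf end}
\end{tabbing}
\caption{Forward and backward pass for a regular grid network. The order of
the nodes and sparse factorizations of $G_i$ and $H_i$ come from the setup
phase.}
\label{fi:solve}
\end{figure}

Let $L:=\lceil\log_2m\rceil$. We choose a basis of ${\mathcal G}_i(2)$, extend
it to a basis of ${\mathcal G}_i(4)$, and continue up to
${\mathcal G}_i(2^L)$. For a basis vector that first appears at distance $R$,
we store a correction that uses only $R$-near wires. There are $\Ord(cR)$ such
wires in $\widehat F_i$, since all wires of $\widehat F_i$ meet the line
$\tau=\tau(v_i)$. At most $4c$ basis vectors appear at distance $2$, and at
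most $\delta_i(R)$ at distance $2R$. To apply $G_i$, we express $r_i$ in this
basis, using $\Ord(c^2)$ operations, and combine the stored corrections. We
treat $H_i$ in the same way, using the spaces ${\mathcal L}_i(R)$. The length
of the solver is then
\begin{align}\label{length}
  &\Ord\bigl(c^2m^2+cD(\alpha)\bigr), &
  D(\alpha)&:=\sum_{j=0}^{L-1}2^j\sum_{i=1}^{m^2}\delta_i(2^{j+1}).
\end{align}

To bound $D(\alpha)$, we measure how much information can pass through a
region. The values on one side of a region need not determine those on the
other side, so we work with linear relations instead of linear maps. For a
subspace $P\subseteq X\times Y$ of a product of finite-dimensional spaces, let
\begin{gather*}
  \dom P:=\{x : (x,y)\in P\text{ for some }y\},\qquad
  \ker P:=\{x : (x,0)\in P\},\\
  \rk P:=\dim\dom P-\dim\ker P .
\end{gather*}
The rank does not change if $X$ and $Y$ are exchanged, because it equals
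$\dim P-\dim\ker P-\dim\{y:(0,y)\in P\}$. For the composition $P'\circ P$ with
a relation $P'\subseteq Y\times Y'$, the definitions give
\begin{align}\label{inclusions}
  \dom(P'\circ P)&\subseteq\dom P, & \ker(P'\circ P)&\supseteq\ker P .
\end{align}
By symmetry, we conclude
\begin{equation}\label{composition}
  \rk(P'\circ P)\leq\min\{\rk P,\rk P'\}.
\end{equation}

\begin{defi}[Cuts and local solutions]
Let $p,q\in\bbbr^2$ with $p_2<q_2$. A \emph{cut} from $p$ to $q$ is a curve
$\{(\gamma(\eta),\eta) : p_2\leq\eta\leq q_2\}$ with these end points, where
$\gamma$ is continuous and piecewise linear. It must not contain a node, and
its corners and end points must not lie on wires. We identify it with
$\gamma$.

For cuts $\gamma\leq\gamma'$ from $p$ to $q$, let $\Omega(\gamma,\gamma')$ be
the closed region between them. A \emph{local solution} on this region
$\Omega$ assigns a value $\xi(e,u)\in\bbbk$ to each wire $e$ and each point
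$u\in e\cap\Omega$. The value has to be constant on each connected component
of $e\cap\Omega$, and at each node $v\in\Omega$ the values $\xi(e,v)$ have to
satisfy the homogeneous equations of $v$.

The \emph{trace} of $\xi$ on a cut is the vector of its values at the
crossings of the wires with that cut. The relation $P(\gamma,\gamma')$
consists of the pairs of traces of all local solutions on $\gamma$ and
$\gamma'$.
\end{defi}

Local solutions on adjacent regions can be glued if their traces on the common
cut agree. Therefore $\gamma\leq\gamma'\leq\gamma''$ implies
\begin{equation}\label{glue}
  P(\gamma,\gamma'')=P(\gamma',\gamma'')\circ P(\gamma,\gamma').
\end{equation}

Now let $|q_1-p_1|<q_2-p_2$. We denote the straight segment from $p$ to $q$ by
$\gamma_{pq}$, and the smallest function with Lipschitz constant one and the
same end points by
\[
  \gamma_{pq}^-(\eta):=\max\{p_1-(\eta-p_2),\;q_1-(q_2-\eta)\}.
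\]
The two curves enclose a triangle. They are cuts for almost all translates of
the pair $(p,q)$, and in this case we define
\[
  \rho(p,q):=\rk P(\gamma_{pq}^-,\gamma_{pq}).
\]
This number is at most the number of wires crossing $\gamma_{pq}$.

\begin{lemm}[Triangle inequality]\label{le:triangle}
Let the grid network be regular, let $h>0$ and $0<\epsilon\leq1/4$. For
$p\in\bbbr^2$, let
\begin{align*}
  a&:=p+h(\alpha-\epsilon,1), & q&:=p+2h(\alpha,1),
\end{align*}
and let $\Delta_p$ be the triangle with corners $p,a,q$. For almost every $p$,
we have
\begin{equation}\label{triangle}
  \sum_{v_i\in\Delta_p}\delta_i(2h)\leq\rho(p,a)+\rho(a,q)-\rho(p,q).
\end{equation}
\end{lemm}
\begin{proof}
Let $\gamma_0:=\gamma_{pq}^-$ and $\gamma_2:=\gamma_{pq}$. Let $\gamma_1$ be
the concatenation of $\gamma_{pa}$ and $\gamma_{aq}$, and let $\gamma'$ be
that of $\gamma_{pa}^-$ and $\gamma_{aq}^-$. For almost every $p$, these
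curves are cuts. Since $\gamma'$ has Lipschitz constant one, we have
\[
  \gamma_0\leq\gamma'\leq\gamma_1\leq\gamma_2 .
\]
The region $\Omega(\gamma',\gamma_1)$ consists of two triangles that meet only
at $a$, so its relation is a direct sum. By (\ref{composition}) and
(\ref{glue}),
\begin{align}\label{ends}
  \rk P(\gamma_0,\gamma_1)&\leq\rho(p,a)+\rho(a,q), &
  \rk P(\gamma_0,\gamma_2)&=\rho(p,q).
\end{align}

We sweep $\Delta_p=\Omega(\gamma_1,\gamma_2)$ by the curves
\[
  \gamma^\sigma(\eta):=\max\{\gamma_1(\eta),\;\sigma+\alpha\eta\},
  \qquad \tau(a)\leq\sigma\leq\tau(p)=\tau(q).
\]
They increase from $\gamma_1$ to $\gamma_2$, all but finitely many of them are
cuts, and $\rk P(\gamma_0,\gamma^\sigma)$ does not increase with $\sigma$.

For each node $v_i\in\Delta_p$, we choose an interval
$[\sigma^-,\sigma^+]\subseteq(\tau(a),\tau(p))$ that contains $\tau(v_i)$ in
its interior, contains the time of no other node, and whose ends give cuts. We
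make these intervals disjoint. For a fixed node, we write
$\gamma^\pm:=\gamma^{\sigma^\pm}$, $\Omega^\pm:=\Omega(\gamma_0,\gamma^\pm)$
and $P^\pm:=P(\gamma_0,\gamma^\pm)$. Then $v_i\in\Omega^+\setminus\Omega^-$,
and (\ref{inclusions}) gives $\dom P^+\subseteq\dom P^-$ and
$\ker P^-\subseteq\ker P^+$. We will prove
\begin{align}
  \codim{\mathcal G}_i(2h)&\leq\dim\dom P^--\dim\dom P^+,\label{drop_G}\\
  \codim{\mathcal L}_i(2h)&\leq\dim\ker P^+-\dim\ker P^-.\label{drop_L}
\end{align}
These estimates add up to $\delta_i(2h)\leq\rk P^--\rk P^+$. Summing over the
nodes and using (\ref{ends}) then gives (\ref{triangle}).

In both parts, we use that every wire meeting the triangle
$T:=\Omega(\gamma_0,\gamma_2)$ is $2h$-near to $v_i$.

\emph{Proof of (\ref{drop_G}).}
For a right-hand side $r$ at $v_i$, let $x_r$ be the vector with $A_ix_r=r$
and $A_jx_r=0$ for all $j\neq i$. It defines a local solution on $\Omega^-$,
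so its trace on $\gamma_0$ lies in $\dom P^-$. This trace depends linearly on
$r$. It is enough to show $r\in{\mathcal G}_i(2h)$ whenever the trace lies in
$\dom P^+$.

In this case we subtract from $x_r$ a local solution on $\Omega^+$ with the
same trace on $\gamma_0$. The difference vanishes on $\gamma_0$ and satisfies
the equations in $\Omega^+$, with right-hand side $r$ at $v_i$ and zero
elsewhere. We restrict it to
\[
  C:=T\cap\{\tau\leq\sigma^+\}\subseteq\Omega^+ .
\]
Since $C$ is convex, this gives one value $g_e$ for each wire $e$ meeting $C$.
Let $g_e:=0$ for all other wires. We have $A_ig=r$, and $A_jg=0$ for all
earlier nodes in $T$.

Let $v_j$ be an earlier node outside of $T$. If a wire at $v_j$ meets $C$,
it enters $T$ at a time not exceeding $\sigma^+<\tau(p)$. The point of entry
thus lies in $C$ and on $\gamma_0$, and $g$ vanishes on this wire. Hence
$A_jg=0$. We have found $g\in Z_{i-1}$ with $A_ig=r$ that vanishes on all
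wires not meeting $T$, so $r\in{\mathcal G}_i(2h)$.

\emph{Proof of (\ref{drop_L}).}
Let $X$ be the space of all $x\in Z_i$ that vanish on the $2h$-near wires of
$F_i$. The space ${\mathcal L}_i(2h)$ is the annihilator of
$\{x|_{E_i}:x\in X\}$, so we have to bound the dimension of the latter space.
For $x\in X$, we define on $\Omega^+$
\[
  \xi(e,u):=\begin{cases}
    x_e &\text{if }\tau(u)\leq\sigma^+,\\
    0 &\text{otherwise.}
  \end{cases}
\]
A wire crossing the line $\tau=\sigma^+$ within $T$ belongs to $F_i$ and has
the value zero. Therefore $\xi$ is a local solution. It vanishes on
$\gamma^+$, since $\tau\geq\sigma^+$ on this cut. Its trace on $\gamma_0$
thus lies in $\ker P^+$, and it depends linearly on $x$. It is enough to show
$x|_{E_i}=0$ whenever this trace lies in $\ker P^-$.

In this case there is a local solution $\xi'$ on $\Omega^-$ that has the same
trace on $\gamma_0$ and vanishes on $\gamma^-$. We extend it by zero to
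$\Omega^+$. The difference $\xi-\xi'$ vanishes on the entire boundary of
$\Omega^+$. Its extension by zero is therefore constant on each wire and
belongs to the kernel of $A$. Since $A$ is invertible, we get $\xi=\xi'$. Now
$v_i\notin\Omega^-$ implies $x_e=\xi(e,v_i)=\xi'(e,v_i)=0$ for all
$e\in E_i$.
\end{proof}

\begin{lemm}[Solving]\label{le:solving}
Every grid network of order $m$ and capacity $c$ has a solver of length
$\Ord(c^2m^2\sqrt{\log m})$. It can be prepared in $\Ord(c^3m^{11})$
operations.
\end{lemm}
\begin{proof}
We may assume that the network is regular. Let $W\leq2cm^2$ be the number of
wires. For $j\geq0$ and $|\beta|<1$, we define the average rank
\[
  f_j(\beta):=2^{-j}\int_{\bbbr^2}\rho\bigl(p,\,p+2^j(\beta,1)\bigr)\,dp .
\]
The integrand is piecewise constant in $(p,\beta)$. The points $p$ for which
the segment crosses a given wire form a parallelogram of area at most $2^j$,
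so we have $0\leq f_j\leq W$.

We integrate (\ref{triangle}) over $p$ with $h=2^j$. The triangle $\Delta_p$
has area $\epsilon h^2$, so each node is counted for a set of points $p$ of
this measure. Since $q-a=h(\alpha+\epsilon,1)$, dividing by $h$ gives
\begin{equation}\label{one_scale}
  \epsilon\,2^j\sum_i\delta_i(2^{j+1})
  \leq f_j(\alpha-\epsilon)+f_j(\alpha+\epsilon)-2f_{j+1}(\alpha).
\end{equation}

Next we average over the slope. Let $\varphi(\alpha):=2\cos^2(\pi\alpha)$ for
$|\alpha|\leq1/2$ and $\varphi(\alpha):=0$ otherwise. This is a probability
density, and its derivative has Lipschitz constant $4\pi^2$. The second
difference
$\varphi(\alpha+\epsilon)+\varphi(\alpha-\epsilon)-2\varphi(\alpha)$ is
therefore bounded by $4\pi^2\epsilon^2$, and it vanishes for $|\alpha|>3/4$.
With $\Phi_j:=\int\varphi f_j\in[0,W]$, a change of variables yields
\[
  \int\varphi(\alpha)\bigl(f_j(\alpha-\epsilon)+f_j(\alpha+\epsilon)\bigr)
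  \,d\alpha\leq2\Phi_j+6\pi^2\epsilon^2W .
\]
Summing (\ref{one_scale}) over $j$, we find
\[
  \int\varphi(\alpha)D(\alpha)\,d\alpha
  \leq\frac1\epsilon\sum_{j=0}^{L-1}
     \bigl(2\Phi_j-2\Phi_{j+1}+6\pi^2\epsilon^2W\bigr)
  \leq\Bigl(\frac2\epsilon+6\pi^2\epsilon L\Bigr)W .
\]
The choice $\epsilon=1/(4\sqrt L)$ shows that there is an irrational slope
with $D(\alpha)\leq23W\sqrt L$. Now (\ref{length}) gives the bound for the
length.

The number $D(\alpha)$ depends only on the order of the nodes. This order
changes only when $\alpha$ passes a quotient of two coordinate differences, so
there are $\Ord(m^2)$ orders, and we can try all of them. For each order, each
node and each of the $L$ distances, the required spaces and vectors are found
by Gaussian elimination in dimension $\Ord(cm^2)$. The total is
$\Ord(m^4L\cdot c^3m^6)$.
\end{proof}

This setup is expensive in terms of $m$, but only cubic in terms of $c$. We
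can speed it up by combining many nodes into one.

For a set $S$ of nodes of any network, let $\partial S$ be the set of wires
with exactly one end in $S$. We restrict the solutions of the homogeneous
equations of $S$ to $\partial S$, and choose a matrix $A_S$ with independent
rows that has the resulting space as its kernel. We call $A_S$ the
\emph{condensed matrix}. For a single node, we take a maximal independent set
of its rows.

If $S$ is partitioned into \emph{sons} $S'$, let $M_S$ be the matrix formed by
the rows of all $A_{S'}$. Its unknowns are the wires in the sets
$\partial S'$. Eliminating those that are not in $\partial S$ gives $A_S$. Let
$M_S^0$ be the matrix $M_S$ with the columns for $\partial S$ set to zero.

\begin{lemm}[Substructuring]\label{le:sub}
Consider a tree of node sets in which the root contains all nodes, each inner
set is partitioned by its sons, and the leaves are single nodes. Solvers for
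$M_S$ and $M_S^0$ for all inner sets $S$ can be combined into a solver for the
network. Its length is the sum of their lengths plus
$\Ord(\sum_S|\partial S|^2)$, where this sum covers all sets in the tree.
\end{lemm}
\begin{proof}
Let $z$ be in the range of $A$. A vector $y$ on $\partial S$ extends to a
solution of the equations of $S$ if and only if $A_Sy=z_S$, for a suitable
vector $z_S$. For a leaf, $z_S$ is a part of $z$. For an inner set, we solve
the consistent system $M_Sy=(z_{S'})_{S'}$. The result extends into every son,
so $z_S=A_S\,y|_{\partial S}$. This gives all $z_S$, working upwards from the
leaves.

Then we work downwards from the root, whose boundary is empty. Suppose that
$x|_{\partial S}$ is known and satisfies $A_Sx|_{\partial S}=z_S$. We subtract
its contributions from the vectors $z_{S'}$. The remaining system with the
matrix $M_S^0$ is consistent, and its solution provides the missing values on
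all $\partial S'$, with $A_{S'}x|_{\partial S'}=z_{S'}$. At the leaves, all
equations are satisfied. Each condensed matrix is applied at most twice.
\end{proof}

\begin{lemm}[Preparing]\label{le:preparing}
For every grid network of order $m$ and capacity $c$, a solver of length
$\Ord(c^2m^2\sqrt{\log m})$ can be prepared in $\Ord(c^3m^3)$ operations.
\end{lemm}
\begin{proof}
Adding nodes without equations, we may assume $m=2^L$. On level $j$, we split
the grid into $4^j$ square blocks. Their condensed matrices can be computed
from those on level $j+1$ in $\Ord(4^j(cm2^{-j})^3)$ operations, and this adds
up to $\Ord(c^3m^3)$.

We apply Lemma~\ref{le:sub} to the blocks on the levels
\begin{align*}
  j_0&:=0, & j_{\nu+1}&:=\min\{L,\;j_\nu+1+\lfloor j_\nu/16\rfloor\},
\end{align*}
stopping when $L$ is reached. Let $j<j'$ be two consecutive levels in this
sequence and let $M:=2^{j'-j}$. The sons of a block $S$ on level $j$ form an
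$M\times M$ grid. If we attach the wires in $\partial S$ to a ring of nodes
without equations, $M_S$ and $M_S^0$ become grid networks of order $M+2$ and
capacity $cm2^{-j}/M$.

By Lemma~\ref{le:solving}, the solvers on level $j$ have a total length of
$\Ord(c^2m^2\sqrt{j'-j})$. This also bounds the terms $|\partial S|^2$ on the
levels $j$ and $j'$. We have $j'-j\leq1+j/16$, and $j'\geq17j/16$ except
possibly in the last step. The sum of the square roots is therefore dominated
by a geometric series and is $\Ord(\sqrt L)$.

Preparing the solvers on level $j$ takes
\[
  \Ord\bigl(4^j(cm2^{-j}/M)^3M^{11}\bigr)
  =\Ord\bigl(c^3m^3\,2^{-j}M^8\bigr)
  =\Ord\bigl(c^3m^3\,2^{-j/2}\bigr)
\]
operations, and we can sum over $j$.
\end{proof}

\section{General matrix structures}

A planar mesh may be strongly graded, and we cannot expect to fit it into a
single grid of size $\Ord(n)$. Instead, we use a tree of grids and start a new
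one whenever the density of the wires has doubled.

The \emph{dyadic squares} of a square $Q_0$ are those obtained by repeated
subdivision into four equal parts. For a straight-line drawing of a graph in
$Q_0$ and a dyadic square $Q$, let $s(Q)$ be the side length, and let
$\beta(Q)$ be one plus the number of edges that meet one of the four sides or
one of the two midlines of $Q$.

The following lemma combines circle packings, used for separators in
\cite{MITETHVA97}, with the standard Fourier argument for lacunary maximal
functions, cf.\ \cite{DURU86}.

\begin{lemm}[Density]\label{le:density}
Every simple planar graph with $N$ vertices of degree at most four has a
straight-line drawing in a square $Q_0$ such that
\[
  b(u):=\sup\{\beta(Q)/s(Q) : Q\text{ dyadic},\ u\in Q,\ \beta(Q)>66\}
\]
satisfies $\int_{Q_0}b^2=\Ord(N)$, where $\sup\emptyset:=0$. No vertex lies on
the boundary of a dyadic square, and no edge passes through a corner of one.
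\end{lemm}
\begin{proof}
By Koebe's theorem \cite{KO36}, we can assign closed disks $B_i$ with disjoint
interiors to the vertices such that adjacent vertices have touching disks. We
place the vertices at the centers, so each edge is contained in the union of
its two disks. Let $\varrho_i$ be the radius of $B_i$, let $2B_i$ be the
concentric disk of radius $2\varrho_i$, and let
\[
  w:=\sum_i\varrho_i^{-1}{\bf 1}_{2B_i}.
\]
The uncentered Hardy-Littlewood maximal operator ${\mathcal M}$ is bounded on
$L^2(\bbbr^2)$. For all $g\geq0$ we have
\[
  \int wg\leq4\sum_i\varrho_i^{-1}\int_{B_i}{\mathcal M}g
  \leq4\sqrt{\pi N}\,\|{\mathcal M}g\|_2,
\]
and this proves $\|w\|_2^2=\Ord(N)$.

Consider a square $Q$ of side $s$. For each of its six sides and midlines
$\sigma$, let $3\sigma$ be the concentric segment of length $3s$, and let
$a(Q):=\sum_\sigma\int_{3\sigma}w$. A disk with $\varrho_i\leq s$ that meets
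$\sigma$ contributes at least $2$ to this sum. At most eight larger disks meet
$Q$, since each contains a disk of radius $s$ within the concentric square of
side $5s$. Each disk accounts for at most four edges, so
$\beta(Q)\leq33+2a(Q)$. In particular,
\begin{equation}\label{beta_a}
  \beta(Q)\leq4a(Q)\qquad\text{if }\beta(Q)>66 .
\end{equation}

Let $s_0$ be eight times the diameter of the packing. We cover the plane by
squares of side $s_0$, rotated and shifted uniformly at random, and consider
all of their dyadic squares. Let $\chi_s$ be the uniform probability density
on the disk of radius $s$ around the origin. Let $\nu_{s,\theta}$ be the
uniform probability measure on the segment of length $3s$ and direction
$\theta$ centered at the origin, and let
\[
  e_{s,\theta}:=(w-w*\chi_s)*\nu_{s,\theta}.
\]
If $\sigma$ has midpoint $m_\sigma$ and direction $\theta_\sigma$, then
$\int_{3\sigma}w=3s\,(w*\nu_{s,\theta_\sigma})(m_\sigma)$. The density
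$\chi_s*\nu_{s,\theta}$ is bounded by $1/(\pi s^2)$ and supported in the disk
of radius $5s/2$. For all $u\in Q$, this implies
\[
  \frac{a(Q)}{s}\leq
  C\Bigl({\mathcal M}w(u)+\sum_\sigma|e_{s,\theta_\sigma}(m_\sigma)|\Bigr),
\]
where $C$ denotes absolute constants. For $a^*(u):=\sup_{Q\ni u}a(Q)/s(Q)$, we
bound the supremum of the squared remainders by their sum and get
\[
  \|a^*\|_2^2\leq C\|w\|_2^2
  +C\sum_Q\sum_\sigma s(Q)^2\,|e_{s(Q),\theta_\sigma}(m_\sigma)|^2 .
\]
For a fixed size $s$ and a fixed one of the six segments, the midpoints form a
randomly shifted lattice with one point per area $s^2$. The expectation of the
double sum is therefore $6\sum_s{\mathbb E}_\theta\|e_{s,\theta}\|_2^2$, where
$s$ runs through $s_0,s_0/2,\ldots$ For a frequency $\zeta\neq0$, we have
\begin{align*}
  |1-\widehat\chi_s(\zeta)|^2&\leq C\min\{1,s|\zeta|\},\\
  {\mathbb E}_\theta|\widehat\nu_{s,\theta}(\zeta)|^2
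  &\leq C\,{\mathbb E}_\theta\min\{1,(s|\zeta|\cos\theta)^{-2}\}
   \leq C\min\{1,(s|\zeta|)^{-1}\}.
\end{align*}
The sum of the products of these bounds over all $s$ is bounded independently
of $\zeta$. Plancherel's theorem now gives
${\mathbb E}\|a^*\|_2^2\leq C\|w\|_2^2=\Ord(N)$.

With probability greater than $1/2$, one square $Q_0$ of side $s_0$ contains
the entire packing. The conditions on boundaries and corners hold almost
surely. Hence there is an outcome with all of these properties and
$\|a^*\|_2^2=\Ord(N)$. By (\ref{beta_a}), we have $b\leq4a^*$.
\end{proof}

In the remaining statements, the setup cost does not include finding drawings
and decompositions. These depend only on the underlying graph and involve no
operations in $\bbbk$.

\begin{lemm}[Networks in the plane]\label{le:networks}
Consider a network of capacity $k$ whose graph has bounded degree and is drawn
in the plane with a total of $N\geq2$ nodes and crossings. A solver of length
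$\Ord(Nk^2\sqrt{\log(Nk)})$ can be prepared in $\Ord(N^{3/2}k^3)$ operations.
\end{lemm}
\begin{proof}
We first replace each node by a rectangular array with one column for each of
its wires, in their cyclic order, and one row for each equation. The unknowns
are copied along the columns, and the partial sums of the equations are passed
along the rows. We replace each crossing of two wires by a node that passes
both values on, and subdivide wires to remove multiple edges. The new network
simulates the old one and has $\Ord(Nk^2)$ nodes. It is thus enough to treat a
simple planar graph with $N$ nodes, degree at most four, and one wire per
edge. We draw it as in Lemma~\ref{le:density}.

\emph{The tree.}
We call $Q_0$ \emph{principal}. If a principal square $Q$ contains at least
two nodes, we let $\lambda_Q:=\beta(Q)/s(Q)$ and define its \emph{tiles} as
the maximal dyadic squares $Q'\subset Q$ with
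\[
  \beta(Q')/s(Q')>2\lambda_Q .
\]
The tiles are again called principal. Since $\beta\geq1$, all sufficiently
small squares satisfy the inequality, so finitely many tiles cover $Q$. The
construction terminates because the side lengths at least halve.

The non-empty node sets of the principal squares form a tree as in
Lemma~\ref{le:sub}. Its inner sets correspond to the \emph{active} squares,
i.e., the principal squares whose nodes lie in at least two tiles. There are
fewer than $N$ of them, so those with $\beta(Q)\leq66$ contribute $\Ord(N)$ to
the sum of all $\beta(Q)^2$. For the others, we write
$\beta(Q)^2=\int_Q\lambda_Q^2$. Along the principal squares containing a point
$u$, the densities $\lambda_Q$ at least double, so the integrands add up to at
most $\frac43b(u)^2$ almost everywhere. We conclude
\begin{equation}\label{total_area}
  \sum_{Q\text{ active}}\beta(Q)^2=\Ord(N).
\end{equation}

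\emph{The grids.}
Let $Q$ be active, with node set $S$ and density $\lambda:=\lambda_Q$. Every
dyadic square $Q''\subseteq Q$ that strictly contains a tile satisfies
\begin{equation}\label{sparse}
  \beta(Q'')\leq2\lambda s(Q'').
\end{equation}
Applying this to the father of a tile $Q'$, we see that
$s(Q')\geq1/(4\lambda)$ and that fewer than $4\lambda s(Q')$ wires meet the
boundary of $Q'$. We split $Q$ into dyadic cells of the side length
$\mu\in(1/(8\lambda),1/(4\lambda)]$. The cells are the nodes of a grid of
order less than $8\beta(Q)$. Each tile consists of $\ell\times\ell$ cells for
some $\ell$, and fewer than $\ell$ wires meet its boundary.

For each wire of $M_S$, we introduce a copy of its unknown wherever it crosses
the boundary of a tile. The common boundary of two adjacent tiles is a full
side of the smaller one. It therefore has at least as many cell sides as
crossings, and we can give each crossing its own cell side. The same holds on
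the boundary of $Q$, where we add a ring of nodes without equations.

A tile with $\ell\times\ell$ cells has to impose at most $\ell$ equations on
these copies: those of the condensed matrix of its node set, and one equality
for each wire passing through. We copy each unknown entering from above or
below along its column. An unknown entering from the left or right in row $i$
is copied along this row and, from the diagonal cell, along column $i$. Now
all unknowns are available in every row, and we accumulate the $i$-th equation
along row $i$. The result is a grid network of capacity four and order
$\Ord(\beta(Q))$ that simulates $M_S$. The same construction works for
$M_S^0$.

\emph{The cost.}
Lemma~\ref{le:preparing} provides solvers for $M_S$ and $M_S^0$ of length
$\Ord(\beta(Q)^2\sqrt{\log N})$, prepared in $\Ord(\beta(Q)^3)$ operations. We
compute $A_S$ from the condensed matrices of the tiles by merging four dyadic
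squares at a time. By (\ref{sparse}), this takes
$\Ord(\sum_j4^j(2^{-j}\beta(Q))^3)=\Ord(\beta(Q)^3)$ operations. Finally, we
have $|\partial S|<\beta(Q)$, and $|\partial S|\leq4$ for the leaves.
Lemma~\ref{le:sub}, the estimate (\ref{total_area}) and
$\sum\beta(Q)^3\leq(\sum\beta(Q)^2)^{3/2}$ complete the proof.
\end{proof}

The graph of a square matrix $A$ joins two indices $i\neq j$ if $A_{ij}\neq0$
or $A_{ji}\neq0$.

\begin{theo}[Planar matrices]\label{th:planar}
Let $A\in\bbbk^{n\times n}$, $n\geq2$, have a planar graph. A solver for $A$
of length $\Ord(n\sqrt{\log n})$ can be prepared in $\Ord(n^{3/2})$
operations. The same holds if the graph has $\Ord(n)$ edges and can be drawn
in the plane with $\Ord(n)$ crossings.
\end{theo}
\begin{proof}
Isolated vertices can be handled directly. We replace any other vertex $i$,
with neighbours $j_1,\ldots,j_d$ in cyclic order, by a path of nodes
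$i_0,\ldots,i_d$, and attach the edge leading to $j_\nu$ at $i_\nu$. This
creates no crossings. Each original edge carries copies of the unknowns of its
two ends. The edge between $i_{\nu-1}$ and $i_\nu$ carries a copy of $x_i$ and
a partial sum $\sigma_\nu$. The node $i_\nu$ equates its copies of $x_i$ and
imposes
\[
  \sigma_\nu=A_{ij_\nu}x_{j_\nu}+\sigma_{\nu+1},\qquad \sigma_{d+1}:=0,
\]
while $i_0$ imposes $A_{ii}x_i+\sigma_1=z_i$. This network simulates
(\ref{problem}). It has $\Ord(n)$ nodes, degree at most three and capacity
two, so we can apply Lemma~\ref{le:networks}.
\end{proof}

Graphs of bounded degree that exclude a fixed minor can be drawn with
$\Ord(n)$ crossings \cite{WOTE07}, so the theorem covers them as well.

We now turn to integral equations on surfaces. An ${\mathcal H}^2$-matrix of
rank $k$ is based on a tree of index clusters and a partition of the matrix
into blocks $t\times s$, see \cite{BO10}. An admissible block has the form
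$V_tS_{ts}W_s^T$ with $S_{ts}\in\bbbk^{k\times k}$. The bases are nested: for
a son $t'$ of $t$, the rows of $V_t$ and $W_t$ that belong to $t'$ are
$V_{t'}T^V_{t'}$ and $W_{t'}T^W_{t'}$ with $k\times k$ transfer matrices
$T^V_{t'}$ and $T^W_{t'}$. The inadmissible blocks are arbitrary and consist
of two leaf clusters. We assume that leaves contain at most $k$ indices,
increasing $k$ if necessary.

\begin{defi}[Geometrically regular]
Let $\Gamma\subseteq\bbbr^3$ be a closed polyhedral surface. The \emph{cluster
graph} joins two different clusters if they are father and son or form a
block. We call the clusters \emph{geometrically regular} on $\Gamma$ with
constant $C_g$ if each cluster $t$ has a center $c_t\in\Gamma$ and a size
$h_t\in\{1,1/2,1/4,\ldots\}$ such that
\begin{enumerate}
\item adjacent clusters $t,s$ satisfy $h_t\leq C_gh_s$ and
  $|c_t-c_s|\leq C_gh_t$, and
\item each ball of radius $h$ contains the centers of at most $C_g$ clusters
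  of size $h$.
\end{enumerate}
\end{defi}

These conditions describe the usual octree clustering with the standard
admissibility condition. They permit local refinement, provided that
neighbouring leaves have comparable sizes.

\begin{theo}[${\mathcal H}^2$-matrices]\label{th:h2}
Let $A\in\bbbk^{n\times n}$ be an ${\mathcal H}^2$-matrix of rank $k$ with
$N\geq2$ clusters that are geometrically regular on a closed polyhedral
surface $\Gamma$. A solver for $A$ of length $\Ord(Nk^2\sqrt{\log(Nk)})$ can
be prepared in $\Ord(N^{3/2}k^3)$ operations, with constants depending only on
$\Gamma$ and $C_g$. For $N=\Ord(n/k)$, these bounds are
$\Ord(nk\sqrt{\log n})$ and $\Ord((nk)^{3/2})$.
\end{theo}
\begin{proof}
As in \cite{CHDEGULYPA06,AMDA14}, we treat the intermediate results of the
matrix-vector multiplication as additional unknowns
$\widehat x_t,\widehat y_t\in\bbbk^k$. Then (\ref{problem}) is equivalent to
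\begin{align*}
  \widehat x_t&=W_t^Tx|_t &&\text{for leaves } t,\\
  \widehat x_t&=\sum_{t'\text{ son of }t}(T^W_{t'})^T\widehat x_{t'}
     &&\text{for all other } t,\\
  \widehat y_t&=T^V_t\,\widehat y_{\operatorname{father}(t)}
     +\sum_{t\times s\text{ admissible}}S_{ts}\widehat x_s
     &&\text{for all } t,\\
  z|_t&=V_t\widehat y_t
     +\sum_{t\times s\text{ inadmissible}}A|_{t\times s}\,x|_s
     &&\text{for leaves } t,
\end{align*}
where the father term is omitted at the root. Each cluster owns at most $3k$
unknowns and the same number of equations. If each edge of the cluster graph
carries copies of the unknowns of both ends, we obtain a network of capacity
$6k$ that simulates (\ref{problem}). Geometric regularity bounds its degree.
In view of Lemma~\ref{le:networks}, it remains to draw the cluster graph in
the plane with $\Ord(N)$ crossings.

We first draw it on $\Gamma$. The open vertex stars of a fixed triangulation
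cover $\Gamma$, and each of them has a piecewise affine bi-Lipschitz chart
onto a convex polygon. We place each cluster $t$ at an independent, uniformly
distributed point of $\Gamma$ within distance $h_t$ of $c_t$. The size of an
edge is the larger size of its ends. If it is below a constant depending on
$\Gamma$ and $C_g$, all possible positions of both ends lie in one chart, and
we draw the edge as a straight segment in this chart. We postpone the other
edges, of which there are $\Ord(1)$. Almost surely, any two of the drawn edges
meet in $\Ord(1)$ points.

An edge of size $h$ meets a given ball of radius $\varrho$ with probability
$\Ord(\varrho/h)$. Indeed, the ball is mapped into a disk of radius
$\Ord(\varrho)$ in the chart. If the first end has distance $d$ from the
center of this disk, the second end has to lie in a sector of angle
$\Ord(\varrho/d)$. This has probability $\Ord(\varrho/d)$, and the expectation
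of $1/d$ is $\Ord(1/h)$.

An edge of size $h'$ stays within a fixed ball of radius $\Ord(h')$. For each
$h\geq h'$, only $\Ord(1)$ edges of size $h$ can reach this ball. The expected
number of its crossings with edges of equal or larger size is therefore
$\Ord(\sum_{h\geq h'}h'/h)=\Ord(1)$. Hence there is a drawing on $\Gamma$ with
$\Ord(N)$ crossings.

Turning the crossings into vertices, we obtain a graph of bounded degree with
$\Ord(N)$ vertices that is embedded in $\Gamma$. By \cite{BOPATO06}, a graph
with $N'$ vertices and maximal degree $\Delta$ that is embedded in a fixed
closed surface can be drawn in the plane with $\Ord(\Delta N')$ crossings.
Removing the artificial vertices adds $\Ord(N)$ crossings, and so does
inserting each of the postponed edges.
\end{proof}

\begin{rema}[Rounding errors]
Our bounds count exact operations. Over a fixed finite field this is the
natural cost measure. Over the real or complex numbers, the matrices $G_i$ and
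$H_i$ are selected for sparsity without regard to their norms. The sweep
includes classical marching as a special case, and marching can amplify
rounding errors exponentially \cite{BARO77}. We do not claim that the solver
is stable in floating point arithmetic, and we have not tried to make the
constants small.
\end{rema}

\begin{rema}[Generalization]
We do not know whether every planar matrix has a solver of length $\Ord(n)$.
The square root comes from balancing the terms $1/\epsilon$ and $\epsilon L$
in the proof of Lemma~\ref{le:solving}, and we have no matching lower bound.
The proof of Lemma~\ref{le:networks} shows that the question only has to be
settled for grid networks of capacity four, since the grids used there have
total size $\Ord(n)$. Three-dimensional volume meshes are not covered by our
results.
\end{rema}

\end{document}
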